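\documentclass[12pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\BR}{{\mathbb R}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CE}{{\mathcal E}}
\newcommand{\CG}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\bmu}{\bar\mu}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A Cut Condition for Pooling Spare Chargers in Electric Vehicle Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A charging network needs spare chargers if drivers are to wait only rarely, and stations can share this reserve through the drivers they have in common. This paper determines, up to polylogarithmic factors, how many spare chargers are needed and where. The number of stations, their sizes and the topology are arbitrary. Arrivals are Poisson with known rates, and charging times are exponential with station-dependent rates of bounded ratio. For a set of stations, let $a$ be its arrival rate, $s$ its number of spare chargers, and $w$ the rate of traffic it shares with the other stations. If every station has a spare charger and waiting is sufficiently rare, then any policy needs $s(s+w)$ to be at least a constant times $a$, for every set. Conversely, this condition with a polylogarithmic margin, together with a polylogarithmic reserve at each station, is sufficient for a two-choice policy in which stations never communicate. Its gains are fixed offline, and their existence follows from a fixed point theorem. Finally, for given station sites, a convex program chooses the routing plan and the reserves jointly, with a cost above the fluid optimum that is within a polylogarithmic factor of the least possible.
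\end{abstract}

\maketitle

\section{Introduction and model}

An electric vehicle (EV) occupies a charger for a long time, so a driver who finds a station full may face a long wait. Operators therefore install more chargers than are busy on average. For an isolated station, the necessary reserve grows like the square root of the load \cite{HW}. A metropolitan area has hundreds of stations, and a separate reserve at each of them is expensive. Many drivers can use more than one station, which suggests that the stations could share a much smaller reserve.

Yudovina and Michailidis \cite{YM} studied this possibility for a decentralized policy, the Greedy Primal-Dual algorithm. From a diffusion limit with a fixed number of stations, they argued that a square-root reserve is needed only \emph{somewhere} in each connected component of the graph of routes in use. They left the steady-state version of this principle conjectural. They also asked how to design networks with large connected components, and observed that this requirement is far from convex.

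In a large network, connectivity cannot be the whole answer. Two busy districts that share one driver per day are connected, yet neither can use the reserve of the other. On the other hand, many individually negligible links may together pool two districts very well. Our aim is to find the quantity that replaces connectivity, and to decide whether sharing a reserve requires the stations to coordinate.

We use the framework of \cite{YM}, with charging rates that depend only on the station. There are EV types $i=1,\dotsc,I$, with request rates $\lambda_i>0$ and total rate $\lambda$. Station $j=1,\dotsc,J$ has $N_j$ chargers of rate $\mu_j$, and $N=\sum_jN_j$. A \emph{plan} $\pi$ prescribes the fraction $\pi_{ij}$ of type $i$ vehicles that should charge at station $j$ in the long run. The plan thus determines the social cost of travel. It gives station $j$ the arrival rate and the number of spare chargers
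\[
a_j=\sum_i\lambda_i\pi_{ij},\qquad s_j=N_j-a_j/\mu_j .
\]
For a set $S$ of stations we write $a(S)$, $s(S)$ and $\pi_i(S)$ for the sums over $j\in S$. The traffic that $S$ \emph{shares} with the rest of the network is
\[
w(\del S)=\sum_i\lambda_i\,\pi_i(S)\bigl(1-\pi_i(S)\bigr).
\]
The quantity we are looking for turns out to be the \emph{pooling index}
\begin{equation}\label{eqn: index}
\Theta(\pi,s)=\min_{S:\,a(S)>0}\ \frac{s(S)\bigl(s(S)+w(\del S)\bigr)}{a(S)} .
\end{equation}
Let $\eps$ be the fraction of vehicles that we allow to wait. Under the assumptions of Section~\ref{sec: assumptions}, we prove three results. None of them involves a limit, and the constants do not depend on the network.
\begin{enumerate}
\item If $s_j\ge\max(1,\eps a_j)$ for all $j$, then no policy, however centralized, can carry out the plan unless $\Theta$ exceeds a positive constant.
\item If $\Theta$ and all the $s_j$ exceed a constant times $\log^2(2J)\log^3(N/\eps)$, then the plan is carried out by a policy in which each station posts one number computed from its own history, and each driver compares two such numbers.
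\item For given sites with at least one spare charger each, and $\eps\le1/\lambda$, a second-order cone program chooses $\pi$ and $s$ together. The cost above the fluid optimum is within a polylogarithmic factor of the best possible.
\end{enumerate}

Pooling in a fixed network of growing server pools has an extensive literature; see \cite{ST, HAP} for square-root staffing and \cite{XGK} for logarithmic losses under admission control. The constants there depend on the network. Results for growing networks, such as \cite{WZS, RM}, concern single servers and well-connected compatibility graphs. Scaling laws for spatial fleets and their chargers are obtained in \cite{BCL, VCM}.

The closest earlier work is on graphical balanced allocation, where balls arrive on the edges of a graph, are placed at an endpoint, and never leave. For $d$-regular, $k$-edge-connected graphs, Bansal and Feldheim \cite{BF} keep the loads within $d/k$ times a polylogarithmic factor of each other, and show that $d/k$ is necessary; see \cite{Ok2} for sharper bounds. We borrow from them the use of cuts for lower bounds and of R\"acke's decompositions for upper bounds. Their strategy uses the loads of large sets of bins. Monotone rules that see only the current loads of the two endpoints leave a polynomial imbalance on a cycle \cite{Ok1}. Irregular graphs are considered in \cite{BPSS}, with guarantees that are multiplicative in the whole load, whereas the reserve is a lower-order term. Our result covers every plan and every placement of the reserve, includes departures, and needs no information about other stations.

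Two further ingredients are classical. The signal that a station posts is a fractional integral. Loops of fractional slope go back to Bode \cite{Bode}, and fractional-order consensus networks are analyzed in \cite{Siami}; the limitations of more usual local feedback on lattices are described in \cite{BJMP, TMSB}. To pass from one weighted estimate to a guarantee at every station, we use the fixed point argument that derives a market equilibrium from Walras' law \cite{Debreu}.

\subsection{Modeling Assumptions}\label{sec: assumptions}
The first assumption describes the dynamics and is in force throughout.

\begin{assumption}\label{ass: stoch}
Requests of the different types form independent Poisson processes. Charging times at station $j$ are independent and exponential with rate $\mu_j\in[1,\bmu]$. Each vehicle is sent to a station on arrival, and travel time is neglected. If the station is full, the vehicle joins its queue, which it may abandon at any time. A charger is never idle while a vehicle waits at its station, and charging is never interrupted. Routing and abandonment may be randomized and may depend on the entire past, but not on future arrivals or unexpired charging times.
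\end{assumption}

This includes both patient drivers and drivers who leave at once. The bound $\mu_j\ge1$ only fixes the unit of time. Constants denoted by $C,c,C_0,C_1$ depend on $\bmu$ alone.

Our lower bounds hold for all policies allowed by Assumption~\ref{ass: stoch}. The policy that we construct respects the following restrictions.

\begin{assumption}\label{ass: info}
The arrival rates are known when the network is planned, and are used to give each station some fixed parameters. In operation, a station observes only a clock and its own arrivals and completions. A vehicle knows the row $\pi_i$ of the plan for its type, reads the announcements of two stations, and follows the prescribed rule.
\end{assumption}

Unlike the algorithm of \cite{YM}, our policy does not learn the arrival rates.

In Section~\ref{sec: necessary} we define what it means to carry out a plan and state the necessary condition. Section~\ref{sec: policy} presents the decentralized policy and the main result, Theorem~\ref{thm: main}. Section~\ref{sec: design} treats the design problem, Section~\ref{sec: examples} gives examples, and Section~\ref{sec: discussion} lists open questions. The theorems are proved in the appendices.

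\section{Routing plans and the cut condition}\label{sec: necessary}

Let $A^0_{ij}(t)$ be the number of type $i$ vehicles that have started charging at station $j$ by time $t$ without having waited. We say that a policy \emph{$\eps$-implements} the plan $\pi$ if
\begin{equation}\label{eqn: implement}
\liminf_{t\to\infty}\frac1t\,\BE A^0_{ij}(t)\ \ge\ (1-\eps)\lambda_i\pi_{ij}\qquad\text{for all } i,j.
\end{equation}
In words, all but a fraction $\eps$ of each type charge immediately and in the planned proportions. We always take $0<\eps\le1/4$.

\begin{theorem}\label{thm: lower}
Suppose that $s_j\ge1$ for all $j$ and that some policy $\eps$-implements $\pi$. Put $\sigma_j=s_j+\eps a_j$. Then every set $S$ of stations satisfies
\[
a(S)\le 11\,\sigma(S)\bigl(\bmu\,\sigma(S)+w(\del S)\bigr).
\]
In particular, if $s_j\ge\max(1,\eps a_j)$ for all $j$, then $\Theta(\pi,s)\ge 1/(44\bmu)$.
\end{theorem}

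The proof, in Appendix~\ref{app: lower}, is a drift argument in the spirit of Kingman's bound. The number of free chargers in $S$ is driven by noise of variance about $2a(S)$ per unit time. Completions supply a restoring drift of order $s(S)$, and routing can add at most order $w(\del S)$ without departing from the plan. The mean number of free chargers must therefore be at least of order $a(S)/(s(S)+w(\del S))$, while the plan forces it to be about $s(S)$.

The shared traffic is the cut function of a weighted graph. For $j\ne k$ let
\[
w_{jk}=\sum_i\lambda_i\pi_{ij}\pi_{ik},
\]
and call $\{j,k\}$ a \emph{link} if $w_{jk}>0$. Then $w(\del S)=\sum_{j\in S,\,k\notin S}w_{jk}$.

\section{A decentralized policy}\label{sec: policy}

Theorem~\ref{thm: lower} examines one set at a time. A policy has to control all $2^J$ sets with the same vehicles, and under Assumption~\ref{ass: info} no station can observe any set larger than itself. The following Long Memory (LM) algorithm nevertheless succeeds. Its parameters are an exponent $\alpha\in(0,1)$, a cycle length $T$, and \emph{gains}: a number $m_j>0$ for each station and a number $\kappa_{jk}=\kappa_{kj}>0$ for each link.

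\medskip\noindent{\bf LM Algorithm:}
\begin{enumerate}
\item Time is divided into cycles of length $T$. Within a cycle, time and all counts are measured from the start of the cycle.
\item Let $A_j(t)$ and $D_j(t)$ count the arrivals and completions at station $j$, and let $X_j(t)$ be its number of busy chargers. The station records
\[
U_j(t)=\bigl(A_j(t)-a_jt\bigr)-\Bigl(D_j(t)-\mu_j\int_0^tX_j(\tau)\,d\tau\Bigr).
\]
Along with the constants $\kappa_{jk}/w_{jk}$ of its links, it posts the signal
\[
p_j(t)=\frac1{m_j}\int_0^t\chi(t-\tau)\,dU_j(\tau),\qquad \chi(t)=\frac{t^{1-\alpha}e^{-t}}{\Gamma(2-\alpha)} .
\]
\item A vehicle of type $i$ draws two stations $j,k$ independently from $\pi_i$. If $j=k$, it goes there. Otherwise, let $\phi_{jk}$ be the point of $[-1,1]$ nearest to $\kappa_{jk}(p_k-p_j)/w_{jk}$. The vehicle goes to $j$ with probability $(1+\phi_{jk})/2$, and to $k$ otherwise.
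\end{enumerate}

To interpret the signal, suppose that $\mu_j=1$, $X_j(0)=a_j$, and the station is never full. Then $p_j(t)$ is proportional to
\[
\int_0^t(t-\tau)^{-\alpha}e^{-(t-\tau)}\bigl(X_j(\tau)-a_j\bigr)\,d\tau,
\]
a weighted average of past excess occupancy. In the limit $\alpha\to1$, drivers compare current occupancies, and an imbalance spreads diffusively, which is slow. At $\alpha=0$ it travels as a wave, which is fast but barely damped. A small positive $\alpha$ keeps nearly the speed of the wave, and damps oscillations of every frequency within about $1/\alpha$ periods.

We now state the main result, which is proved in Appendix~\ref{app: main}.

\begin{theorem}\label{thm: main}
There is a constant $C_0$ with the following property. Put
\[
\Lambda=C_0\log^2(2J)\log^3(N/\eps),
\]
and suppose that $\Theta(\pi,s)\ge\Lambda$ and $s_j\ge\Lambda$ for all $j$. Let $T=2/\eps$ and $1/\alpha=\lceil20\log_2(\bmu N/\eps)\rceil$. Then there exist gains for which the LM algorithm $\eps$-implements $\pi$ from every initial state. Moreover, if the network starts empty, then with probability at least $1-\eps$ no station is full at any time in $[0,T]$.
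\end{theorem}

Some logarithmic factor is unavoidable. For one large station with patient drivers and $\mu_1=1$, the formula of \cite{HW} requires $\Theta\sim2\log(1/\eps)$ as $\eps\to0$.

Combining the two theorems bounds the price of decentralization at each station separately.

\begin{corollary}\label{cor: scale}
Let $s_j\ge1$ be real numbers with $\Theta(\pi,s)\ge1/(44\bmu)$, and let $N=\sum_j(a_j/\mu_j+s_j)$. Put $K=C_1\log^2(2J)\log^3(N/\eps)$, with $C_1$ a sufficiently large constant. Then the LM algorithm with suitable parameters $\eps$-implements $\pi$ using
\[
N_j'=\lceil a_j/\mu_j+Ks_j\rceil
\]
chargers at station $j$. In particular, this holds whenever any policy $\eps$-implements $\pi$ with reserves $s_j\ge\max(1,\eps a_j)$.
\end{corollary}

\begin{proof}
The new reserves lie between $Ks_j$ and $(K+1)s_j$. The index is increasing in $s$, and $\Theta(\pi,Ks)\ge K\Theta(\pi,s)$. The new total satisfies $N'\le(K+1)N$, so $\log(N'/\eps)\le C(1+\log C_1)\log(N/\eps)$. Hence Theorem~\ref{thm: main} applies when $C_1$ is large. The last assertion follows from Theorem~\ref{thm: lower}.
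\end{proof}

Only the reserve is multiplied by $K$. The nominal capacity $a_j/\mu_j$ and the plan are unchanged.

\section{Planning the network}\label{sec: design}

We now let the planner choose both $\pi$ and $s$, the station sites being given. Let $c_i(j)\in[0,\infty]$ be the cost of sending type $i$ to station $j$, finite for at least one $j$. Let $b_j>0$ be the cost of a charger at $j$ per unit time. Without randomness no reserve would be needed, and each type would go where $\tilde c_i(j)=c_i(j)+b_j/\mu_j$ is least. The total cost of a design exceeds this fluid optimum by the \emph{overhead}
\[
\Omega(\pi,s)=\sum_{i,j}\lambda_i\pi_{ij}\Bigl(\tilde c_i(j)-\min_k\tilde c_i(k)\Bigr)+\sum_jb_js_j .
\]
Let $\OPT(\eps)$ be the infimum of the overhead over all designs with $s_j\ge1$ in which some policy $\eps$-implements the plan.

The cut condition is convex up to constant factors. Indeed, $a(S)=\sum_i\lambda_i\pi_i(S)^2+w(\del S)$, and in the inequality
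\[
\Bigl(\sum_i\lambda_i\pi_i(S)^2\Bigr)^{1/2}\le\Bigl(s(S)\bigl(s(S)+w(\del S)\bigr)\Bigr)^{1/2}
\]
the left side is convex and the right side is concave in $(\pi,s)$. To avoid exponentially many constraints, we replace cuts by flows. Let $z$ run over the powers of two in $[1,1+\lambda]$, and let $|\cdot|$ be the Euclidean norm. Consider the second-order cone program
\begin{subequations}\label{eqn: SOCP}
\begin{alignat}{2}
&\text{minimize }\ &&\Omega(\pi,s)\\
&\text{s.t. }&& u^z_j+\sum_if^z_{ij}=\bigl(\sqrt{\lambda_{i'}}\,\pi_{i'j}\bigr)_{i'=1}^I,\qquad \forall j,z\label{eqn: cons}\\
&&&\sum_jf^z_{ij}=0,\qquad\forall i,z\label{eqn: bal}\\
&&&|u^z_j|\le s_j\sqrt z,\quad |f^z_{ij}|\le\lambda_i\pi_{ij}/\sqrt z,\qquad\forall i,j,z\label{eqn: norms}\\
&\text{over }&&\text{plans $\pi$ of finite cost},\quad s_j\ge1,\quad u^z_j,f^z_{ij}\in\BR^I .
\end{alignat}
\end{subequations}
It has $O(I^2J\log(2+\lambda))$ scalar variables.

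\begin{theorem}\label{thm: design}
Let $\eps\le\min(1/4,1/\lambda)$. Take an optimal solution $(\pi,s)$ of \eqref{eqn: SOCP}, and replace each $s_j$ by $\min(s_j,1+\lambda)$. Then Corollary~\ref{cor: scale} applies. The resulting design, on which the LM algorithm $\eps$-implements $\pi$, has overhead at most
\[
C\log^4(2J)\log^3(J/\eps)\,\OPT(\eps).
\]
\end{theorem}

The proof is in Appendix~\ref{app: design}. The program decides by itself when it pays to split a type between stations in order to save chargers.

\section{Illustration}\label{sec: examples}

We first return to the principle proposed in \cite{YM}. Suppose that $a_j\le n$ for all $j$, and that the links with $w_{jk}\ge\theta n$ connect all stations, for some $\theta\in(0,1]$. If every station has $\Lambda/\theta$ spare chargers, then every proper nonempty subset satisfies $s(S)w(\del S)\ge\Lambda a(S)$. The only remaining requirement of Theorem~\ref{thm: main} is a total reserve of $\sqrt{\Lambda\lambda}$, which may be placed anywhere. In this form the principle holds in the long run, for the LM algorithm and any number of stations. In the opposite direction, under the hypotheses of Theorem~\ref{thm: lower} with $\eps a_j\le s_j$, a district with $w(\del S)\le\sqrt{a(S)}$ needs its own reserve of order $\sqrt{a(S)}$, even if the network is connected.

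In the second example, sharing traffic is costly. Take a connected road graph with $J\ge2$ junctions and maximum degree $\Delta$. Each junction has a station with $\mu_j=b_j=1$. Each road has unit length and carries $n$ types of rate one, located at the points $(k-\frac12)/n$, where $n\ge4$ is even. A vehicle can use either end of its road, at a cost equal to the distance.

\begin{corollary}
For this network and $\eps=1/\lambda$, the optimal overhead is
\[
Jn^{1/3}+\sqrt{Jn},
\]
up to powers of $\log(Jn)$ and constants depending on $\Delta$. The LM algorithm attains this order. Under the plan that sends every vehicle to its nearest station, every policy needs overhead at least $cJ\sqrt n$.
\end{corollary}

\begin{proof}
Let $q_e$ be the rate of vehicles on road $e$ that the plan sends to the farther end. The road's shared traffic is at most $q_e$. The $k$th smallest detour on the road is at least $k/(2n)$, so these vehicles contribute at least $q_e^2/(4n)$ to the overhead. Put $\bar q_j=\sum_{e\ni j}q_e$. Theorem~\ref{thm: lower} with $S=\{j\}$ gives
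\[
n/2-\bar q_j\le a_j\le44s_j(s_j+\bar q_j).
\]
Hence $s_j\ge cn^{1/3}$ or $\bar q_j\ge cn^{2/3}$, and the overhead is at least $cJn^{1/3}/\Delta$. If all $q_e$ vanish, then $s_j\ge c\sqrt n$. Taking $S$ to be all stations gives $\sum_js_j\ge c\sqrt{Jn}$.

For the upper bound, split the $2\lceil n^{2/3}/2\rceil$ central types of each road evenly, and send the others to the nearer end. This costs $O(n^{1/3})$ per road and gives each road shared traffic at least $n^{2/3}/4$. The reserves $s_j=2\Delta(n^{1/3}+\sqrt{n/J})$ then have $\Theta\ge1$, and Corollary~\ref{cor: scale} applies.
\end{proof}

Thus, when $J\ge n^{1/3}$, the square-root rule per station gives way to a cube-root rule. The same exponent arises from a similar quadratic trade-off in the dynamic pricing of a single queue \cite{KR}.

\section{Discussion and future work}\label{sec: discussion}

For Poisson demand and station-dependent exponential charging times, the pooling index decides which placements of spare chargers are adequate, up to polylogarithmic factors. To the same accuracy, central control has no advantage over stations that remember their own past, and planning is a convex problem.

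Several questions remain open. We have not determined the correct powers of the logarithms. With our constants the theorems are scaling laws, and do not give usable numbers for small stations. The plan and the reserves come from a convex program, but the gains come from Brouwer's theorem, and we have no polynomial-time method for finding them. It would be valuable to let the stations tune the gains, and learn the arrival rates, during operation. Finally, we do not treat rates $\mu_{ij}$ that depend on both the vehicle and the station. Rerouting inside a set of full stations can then change its departure rate, as in \cite{AMS}, and we expect a different condition to be needed.

\appendix

\section{Proof of Theorem~\ref{thm: lower}}\label{app: lower}

Fix a nonempty $S$, and abbreviate $a=a(S)$, $s=s(S)$, $\sigma=\sigma(S)$ and $w=w(\del S)$. Let $Z(t)=\sum_{j\in S}(N_j-X_j(t))$ be the number of free chargers in $S$. Completions raise $Z$ by one at rate
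\[
d(t)=\sum_{j\in S}\mu_jX_j(t)\le a+\bmu s .
\]
Vehicles that start without waiting lower $Z$ by one at rate $r(t)=\sum_i\lambda_iq_i(t)$. Here $q_i(t)\in[0,1]$ is the conditional probability that a type $i$ arrival at time $t$ starts at once in $S$. Vehicles that start after waiting also lower $Z$; we regard such a start as a separate jump following a completion.

Write $\avg{\cdot}$ for the limit of $t^{-1}\BE\int_0^t(\cdot)\,d\tau$, along a sequence of times for which the finitely many bounded averages below converge. By \eqref{eqn: implement}, $\avg{q_i}\ge(1-\eps)\pi_i(S)$ and $\avg{\mu_jX_j}\ge(1-\eps)a_j$. Consequently $\avg d\ge3a/4$ and $\avg Z\le\sigma$.

Let $n=\lceil4\sigma\rceil\le5\sigma$ and $h(x)=(1-x/n)^+$. The function $x\mapsto\sum_{x'=1}^xh(x')$ is bounded and nondecreasing. Its average drift along $Z$ is zero, and starts after waiting make a nonpositive contribution. Therefore
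\[
\avg{d\,h(Z+1)-r\,h(Z)}\ge0 .
\]
Since $h(Z)-h(Z+1)=\one\{Z<n\}/n$ and $0\le h\le1$, we obtain
\begin{equation}\label{eqn: drift}
\avg{d\,\one\{Z<n\}}\le n\,\avg{(d-r)^+}.
\end{equation}
By Markov's inequality, the left side is at least $3a/4-(a+\bmu s)/4$. For the right side,
\[
(d-r)^+\le\bmu s+\sum_i\lambda_i(\pi_i(S)-q_i)^+\le\bmu s+\sum_i\lambda_i\pi_i(S)(1-q_i),
\]
so $\avg{(d-r)^+}\le\bmu s+w+\eps a\le\bmu\sigma+w$. Now \eqref{eqn: drift} gives
\[
a\le10\sigma(\bmu\sigma+w)+\bmu s/2\le11\sigma(\bmu\sigma+w).
\]
The last assertion of the theorem follows because then $\sigma\le2s$. \qed

\section{Proof of Theorem~\ref{thm: main}}\label{app: main}

As long as no $\phi_{jk}$ is truncated, the LM algorithm is a linear system driven by a martingale. We first state a lemma on this linear system and deduce the theorem from it. We then choose the gains and prove the lemma.

Throughout this appendix,
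\[
P=\bmu N/\eps,\qquad R=1/\alpha=\lceil20\log_2P\rceil,\qquad\beta=2-\alpha,\qquad Q=R^2\rho^2,
\]
where $\rho=C\log(2J)\ge1$ is the constant of Lemma~\ref{lm: flows} below. By taking $C_0$ large, we make $\Lambda/(QR)$ and $P\ge\Lambda$ as large as we wish. The constants $C,c$ do not depend on $C_0$. Note that $J\le P/4$, $\lambda\le P/4$ and $T\le P$.

\subsection{Reduction to a linear system}
Consider one cycle, conditionally on the past. Vehicles of type $i$ are sent to station $j$ at rate
\begin{equation}\label{eqn: rate}
\lambda_i\pi_{ij}\Bigl(1+\sum_{k\ne j}\pi_{ik}\phi_{jk}(t)\Bigr)\le2\lambda_i\pi_{ij}.
\end{equation}
Hence
\[
U_j(t)=M_j(t)+\int_0^t\sum_kw_{jk}\phi_{jk}(\tau)\,d\tau,
\]
where $M_j$ is the compensated arrival process minus the compensated completion process. The martingales $M_j$ have jumps $\pm1$, no two of them jump together, and the jump intensity of $M_j$ is at most
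\[
2a_j+\mu_jN_j\le\nu_j:=3a_j+\bmu s_j .
\]
Also $\sum_j\nu_j\le3\bmu N\le P$.

Let $m$ be the diagonal matrix of the $m_j$, and let $L$ be the Laplacian $(Lp)_j=\sum_k\kappa_{jk}(p_j-p_k)$. The signals are continuous and start at zero. Until the first time that some $\kappa_{jk}|p_k-p_j|$ reaches $w_{jk}$, they satisfy
\begin{equation}\label{eqn: volterra}
m\,p(t)=\int_0^t\chi(t-\tau)\bigl(dM(\tau)-Lp(\tau)\,d\tau\bigr).
\end{equation}
The Laplace transform of $\chi$ is $(1+\zeta)^{-\beta}$. Define
\[
G(\zeta)=\bigl((1+\zeta)^\beta m+L\bigr)^{-1},\qquad\operatorname{Re}\zeta>-1 .
\]
The matrix $m^{-1/2}Lm^{-1/2}$ is positive semidefinite, and the argument of $(1+\zeta)^\beta$ is at most $\pi-\alpha\pi/2$ in absolute value. So $G$ is analytic and $O(|1+\zeta|^{-\beta})$ in this half-plane. Since $\beta>1$, it is the Laplace transform of a continuous, exponentially decaying matrix function $g$ that vanishes for $t\le0$. Comparing transforms gives $mg+\chi*Lg=\chi\,\mathrm{Id}$. Thus
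\[
p^\circ(t)=\int_0^tg(t-\tau)\,dM(\tau)
\]
solves \eqref{eqn: volterra}, and the solution is unique by Gronwall's inequality. Note that $p^\circ$ is defined on the whole cycle in terms of the actual martingale $M$, whether or not truncation occurs.

Let $\CE$ be the set of all stations and all links, the latter oriented arbitrarily, so that $|\CE|\le J^2$. To each $e\in\CE$ we attach a process $\xi_e$ and a scale $\gamma_e$:
\begin{align*}
\xi_j(t)&=\int_0^te^{-\mu_j(t-\tau)}\bigl(dM_j(\tau)-(Lp^\circ(\tau))_j\,d\tau\bigr), &\gamma_j&=s_j/\sqrt\Lambda,\\
\xi_{jk}(t)&=\kappa_{jk}\bigl(p^\circ_k(t)-p^\circ_j(t)\bigr), &\gamma_{jk}&=w_{jk}/\sqrt\Lambda .
\end{align*}

\begin{lemma}\label{lm: linear}
There are gains for which the following holds in every cycle, conditionally on the past. For all $e\in\CE$ and $t\le T$, we have $\BE\xi_e(t)=0$ and $\BE\xi_e(t)^2\le\Lambda\gamma_e^2$. The event
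\[
\CG=\bigl\{|\xi_e(t)|\le\tfrac12\sqrt\Lambda\,\gamma_e\ \text{ for all } e\in\CE,\ t\le T\bigr\}
\]
has probability at least $1-P^{-10}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm: main}, given Lemma~\ref{lm: linear}]
On $\CG$ we have $|\xi_{jk}|\le w_{jk}/2$. Hence truncation never begins, $p=p^\circ$, and $\phi_{jk}=\xi_{jk}/w_{jk}$ throughout the cycle. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn: bias}
|\BE\phi_{jk}(t)|\le\BE\bigl[(1+|\xi_{jk}(t)|/w_{jk})\one_{\CG^c}\bigr]\le2P^{-5}.
\end{equation}

Let $Y_j$ be the number of vehicles at station $j$, charging or waiting, so that $X_j=\min(Y_j,N_j)$. Put $V_j=Y_j-a_j/\mu_j-\xi_j$. On $\CG$ we have $d\xi_j=dU_j-\mu_j\xi_j\,dt$. Apart from downward jumps at abandonments, it follows that
\[
dV_j=(a_j-\mu_jX_j+\mu_j\xi_j)\,dt=-\mu_j\min(V_j,\,s_j-\xi_j)\,dt .
\]
Since $\xi_j\le s_j/2$, the process $V_j$ decreases at rate at least $\min(V_j,s_j/2)$ while it is positive, and it cannot cross zero upwards. Also $Y_j-N_j\le V_j-s_j/2$. If the network starts empty, then $V_j(0)\le0$, so on $\CG$ no station is full during the cycle. This proves the last assertion of the theorem.

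Let $B_n$ be the length of the longest queue at the start of cycle $n$, so that $V_j(0)\le s_j+B_n$. On $\CG$,
\[
V_j(t)\le\max\bigl(s_j/2,\ s_j+B_n-ts_j/2\bigr).
\]
As $T\ge2$ and $s_j\ge2$, this gives $B_{n+1}\le(B_n-1)^+$. If moreover $B_n=0$, then $V_j(t)<s_j/2$ for $t>1$, and no station is full during $(1,T]$.

Off $\CG$, the longest queue grows by at most the number $A$ of requests in the cycle, which is Poisson with mean $\lambda T$. Therefore
\[
\BE B_{n+1}\le\BE B_n-\BP(B_n\ge1)+\BE\bigl[(1+A)\one_{\CG^c}\bigr].
\]
The last term is at most $(2+\lambda T)P^{-5}\le P^{-3}$. Summing over $n$ shows that the Ces\`aro averages of $\BP(B_n\ge1)$ have upper limit at most $P^{-3}$.

By \eqref{eqn: rate} and \eqref{eqn: bias}, at time $t\in(1,T]$ of cycle $n$ the expected rate at which type $i$ starts at $j$ without waiting is at least
\[
\lambda_i\pi_{ij}\bigl(1-2P^{-5}-2P^{-10}-2\,\BP(B_n\ge1)\bigr).
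\]
The left side of \eqref{eqn: implement} is thus at least $(1-1/T)(1-6P^{-3})\lambda_i\pi_{ij}\ge(1-\eps)\lambda_i\pi_{ij}$.
\end{proof}

\subsection{From cuts to flows}
We use the following theorem of R\"acke \cite{Racke}, in the form presented in \cite{AF}. Consider a connected graph on $J+1\ge2$ vertices with positive edge capacities, and write $\capa(\del S)$ for the capacity of the cut defined by $S$. There is a random tree on the same vertices, not necessarily a subgraph, together with a path $\mathcal P_{e'}$ in the graph joining the ends of each tree edge $e'$, such that
\begin{equation}\label{eqn: racke}
\BE\sum_{e':\,e\in\mathcal P_{e'}}\capa(\del S_{e'})\le\rho\,\capa(e)\qquad\text{for every graph edge } e.
\end{equation}
Here $S_{e'}$ is either component of the tree with $e'$ removed, and $\rho=O(\log(2J))$.

\begin{lemma}\label{lm: flows}
Let the vertices be $0,1,\dotsc,J$. Let $\eta_1,\dotsc,\eta_J\ge0$ satisfy $\eta(S)\le\capa(\del S)^2$ for all $S\subseteq\{1,\dotsc,J\}$. Then there are unit flows $F^l$ from $l$ to $0$ such that
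\[
\sum_l\eta_lF^l(e)^2\le\rho^2\capa(e)^2\qquad\text{for every edge } e.
\]
\end{lemma}

\begin{proof}
Send one unit along the tree path from $l$ to $0$, replace each tree edge by its path in the graph, and let $F^l$ be the expectation of the resulting flow. Take $S_{e'}$ to be the component not containing $0$. Then
\[
|F^l(e)|\le\BE\sum_{e':\,e\in\mathcal P_{e'}}\one\{l\in S_{e'}\}.
\]
By Minkowski's inequality, $(\sum_l\eta_lF^l(e)^2)^{1/2}$ is at most $\BE\sum_{e':\,e\in\mathcal P_{e'}}\eta(S_{e'})^{1/2}$. Now apply the hypothesis and \eqref{eqn: racke}.
\end{proof}

\subsection{Choice of the gains}
We can write $\xi_e(t)=\sum_l\int_0^th_{el}(t-\tau)\,dM_l(\tau)$ with deterministic kernels that vanish for negative arguments. With $G=G(\ii\omega)$, their Fourier transforms are
\begin{equation}\label{eqn: H}
H_{jl}=\frac{\delta_{jl}-(LG)_{jl}}{\mu_j+\ii\omega}=\frac{(1+\ii\omega)^\beta m_jG_{jl}}{\mu_j+\ii\omega},\qquad H_{jk,l}=\kappa_{jk}(G_{kl}-G_{jl}).
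\end{equation}
Put $z=|1+\ii\omega|$, and for $0\le r<R$ let $I_r=\{\omega:2^r\le z<2^{r+1}\}$. This band has measure at most $2^{r+2}$. The next estimate is where the value of $\alpha$ matters: it shows that resonance costs only a factor $R$.

\begin{lemma}\label{lm: band}
For $\theta\ge0$ and $0\le r<R$,
\[
\int_{I_r}\frac{z^\beta+\theta}{|(1+\ii\omega)^\beta+\theta|^2}\,d\omega\le\frac{CR\,2^r}{4^r+\theta}.
\]
\end{lemma}

\begin{proof}
Write $(1+\ii\omega)^\beta=xe^{\ii\varphi}$. On $I_r$ we have $z^{-\alpha}\ge1/2$, so $4^r/2\le x\le4^{r+1}$. It therefore suffices to show that
\[
\Psi=\frac{(x+\theta)^2}{|xe^{\ii\varphi}+\theta|^2}=\frac{(x+\theta)^2}{(x+\theta)^2\cos^2(\varphi/2)+(x-\theta)^2\sin^2(\varphi/2)}
\]
has integral at most $CR\,2^r$ over $I_r$. On $I_0$ we have $|\varphi|\le2\pi/3$, so $\Psi\le4$.

In general $\cos(\varphi/2)\ge\sin(\alpha\pi/4)\ge\alpha/2$, and the denominator is at least $(x-\theta)^2$. Using $(x+\theta)^2\le2(x-\theta)^2+8x^2$, we get
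\[
\Psi\le2+\min\bigl(4R^2,\ C\,16^r/(x-\theta)^2\bigr).
\]
The integral of this minimum over $x\in\BR$ is at most $CR\,4^r$. For $r\ge1$, on each of the two intervals forming $I_r$ we have $|dx/d\omega|=\beta z^{-\alpha}|\omega|\ge2^r/4$. A change of variables finishes the proof.
\end{proof}

For a strictly positive probability vector $y$ on $\CE$, define gains by
\begin{equation}\label{eqn: gains}
m_j=\gamma_j^2/y_j,\qquad\kappa_{jk}=\gamma_{jk}^2/y_{jk},
\end{equation}
and set
\[
v_e(y)=\frac1{\gamma_e^2}\sum_{r=0}^{R-1}\sum_l(\nu_l+2^r\Lambda)\int_{I_r}|H_{el}|^2\,d\omega .
\]
The weights $\nu_l$ will control the variance of $\xi_e$. The additional weights $2^r\Lambda$ will control the effect of a single vehicle.

\begin{lemma}\label{lm: gains}
There is a $y$ with $y_e\ge1/(2J^2)$ and $v_e(y)\le CQ$ for all $e\in\CE$.
\end{lemma}

\begin{proof}
We first show that \emph{every} $y$ satisfies
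\begin{equation}\label{eqn: walras}
\sum_ey_ev_e(y)\le CQ .
\end{equation}
Let $G_l$ be the $l$th column of $G$. Since $|\mu_j+\ii\omega|\ge z$ and $2\beta-2\le\beta$, equations \eqref{eqn: H} and \eqref{eqn: gains} give
\[
\sum_e\frac{y_e}{\gamma_e^2}|H_{el}|^2\le G_l^*(z^\beta m+L)G_l=\sum_n\frac{z^\beta+\theta_n}{|(1+\ii\omega)^\beta+\theta_n|^2}\,\frac{\psi_n(l)^2}{m_l}.
\]
Here $\theta_n$ and $\psi_n$ are the eigenvalues and real orthonormal eigenvectors of $m^{-1/2}Lm^{-1/2}$. By Lemma~\ref{lm: band},
\begin{equation}\label{eqn: resist}
\int_{I_r}\sum_e\frac{y_e}{\gamma_e^2}|H_{el}|^2\,d\omega\le CR\,2^r\bigl[(4^rm+L)^{-1}\bigr]_{ll}.
\end{equation}

Add a vertex $0$ to the graph of links and join it to every station. Give the new edges conductances $4^rm_j$ and the links conductances $\kappa_{jk}$. The matrix entry in \eqref{eqn: resist} is the effective resistance between $l$ and $0$. By Thomson's principle, it is at most the energy of any unit flow from $l$ to $0$, that is, the sum over edges of the squared flow divided by the conductance.

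To find good flows, give the new edges capacities $2^{r/2}\gamma_j$ and the links capacities $2^{-r/2}\gamma_{jk}$. For a nonempty set $S$ of stations,
\[
\capa(\del S)^2\ge\bigl(2^rs(S)^2+2s(S)w(\del S)\bigr)/\Lambda .
\]
The right side is at least $a(S)$, because $\Theta\ge\Lambda$. It is also at least $2^rs(S)\ge2^r\Lambda|S|$, because $s_j\ge\Lambda$. So Lemma~\ref{lm: flows} applies with $\eta_l=(\nu_l+2^r\Lambda)/(4+\bmu)$, and its flows yield
\begin{align*}
\sum_l(\nu_l+2^r\Lambda)\bigl[(4^rm+L)^{-1}\bigr]_{ll}
&\le C\rho^2\Bigl(\sum_j\frac{2^r\gamma_j^2}{4^rm_j}+\sum_{\text{links}}\frac{2^{-r}\gamma_{jk}^2}{\kappa_{jk}}\Bigr)\\
&=C\rho^22^{-r}.
\end{align*}
Combining this with \eqref{eqn: resist} and summing over the $R$ bands proves \eqref{eqn: walras}.

For $y'$ in the closed probability simplex on $\CE$, put $y_e=y'_e/2+1/(2|\CE|)$. Map $y'$ to the Euclidean projection of $y'+v(y)$ onto the simplex. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, $\sum_ev_e(y)(y''_e-y'_e)\le0$ for every $y''$ in the simplex. Hence
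\[
\max_ev_e(y)\le\sum_ey'_ev_e(y)\le2\sum_ey_ev_e(y)\le CQ .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm: linear}}
Use the gains given by Lemma~\ref{lm: gains}. For a station, remove the discontinuous part of the kernel by setting
\[
\tilde h_{jl}(t)=h_{jl}(t)-\delta_{jl}e^{-\mu_jt}\one\{t\ge0\}.
\]
For a link, set $\tilde h_{el}=h_{el}$. Let $\tilde H_{el}$ be the Fourier transform of $\tilde h_{el}$. We claim that for all $e$ and $l$, and all real $t,t'$,
\begin{gather}
\sum_l\nu_l\int h_{el}(t)^2\,dt\le CQ\gamma_e^2,\qquad|h_{el}(t)|\le C\gamma_e,\label{eqn: kernel}\\
|\tilde h_{el}(t)-\tilde h_{el}(t')|\le CP^5\gamma_e|t-t'|^{1/4}.\label{eqn: holder}
\end{gather}

Consider first the frequencies with $z\ge2^R\ge P^{20}$. We have $m_j\ge\gamma_j^2\ge\Lambda\ge1$ and $\kappa_{jk}\le2J^2\gamma_{jk}^2$. The $\gamma_{jk}$ sum to at most $\lambda$, so $\|L\|\le4J^2\lambda^2\le P^4$. Hence $\|G\|\le2z^{-\beta}$, and \eqref{eqn: H} gives
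\begin{equation}\label{eqn: tail}
|\tilde H_{el}|\le P^5\gamma_ez^{-3/2}.
\end{equation}
The removed part has transform at most $1/z$, and $\sum_l\nu_l\le P$. These frequencies therefore contribute at most $C\gamma_e^2$ to $\sum_l\nu_l\int|H_{el}|^2d\omega$. The others contribute at most $v_e\gamma_e^2$. Plancherel's identity gives the first bound in \eqref{eqn: kernel}.

Next, by the Cauchy--Schwarz inequality and $\Lambda\ge QR$,
\[
\int_{z<2^R}|H_{el}|\,d\omega\le\Bigl(\sum_r2^r\int_{I_r}|H_{el}|^2d\omega\Bigr)^{1/2}(4R)^{1/2}\le\gamma_e\Bigl(\frac{4Rv_e}\Lambda\Bigr)^{1/2}\le C\gamma_e .
\]
Over the same range, the removed part contributes at most $4R\le4\gamma_j$. Together with \eqref{eqn: tail} and $2^R\le2P^{20}$, this gives
\[
\int|\tilde H_{el}|\,d\omega\le C\gamma_e,\qquad\int z^{1/4}|\tilde H_{el}|\,d\omega\le CP^5\gamma_e .
\]
Fourier inversion now yields the second bound in \eqref{eqn: kernel}. It also yields \eqref{eqn: holder}, since $|e^{\ii\omega t}-e^{\ii\omega t'}|\le2|\omega(t-t')|^{1/4}$.

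For fixed $t$, the variable $\xi_e(t)$ is the terminal value of a martingale started at zero. By \eqref{eqn: kernel}, its jumps are at most $C\gamma_e$ and its predictable quadratic variation is at most $CQ\gamma_e^2$. This proves the assertions on the moments.

Bernstein's inequality \cite[Lemma 2.1]{vdG} states that a martingale started at zero, with jumps at most $b$ and predictable variation at most $V$, exceeds $x$ with probability at most $\exp(-x^2/(2V+2bx))$. Thus, when $\Lambda/(QR)$ is large enough,
\[
\BP\bigl(|\xi_e(t)|>\tfrac14\sqrt\Lambda\,\gamma_e\bigr)\le2\exp\bigl(-c\min(\Lambda/Q,\sqrt\Lambda)\bigr)\le P^{-60}.
\]

It remains to pass to all $t$. Take a grid of mesh $P^{-32}$ in $[0,T]$, which has at most $2P^{33}$ points. The total jump intensity of $M$ is at most $P$. Outside an event of probability at most $2P^{-25}+2P^{-29}+e^{-P^2/3}\le P^{-10}$, the following all hold:
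\begin{enumerate}
\item $|\xi_e|\le\frac14\sqrt\Lambda\,\gamma_e$ at every grid point, for every $e$;
\item no cell of the grid contains two jumps of $M$;
\item there are at most $2P^2$ jumps in the cycle, so the total variations of the $M_l$ sum to at most $3P^2$.
\end{enumerate}
Between a time $t$ and the preceding grid point, the part of $\xi_e$ with kernels $\tilde h_{el}$ then changes by at most $CP^5\gamma_e\cdot P^{-8}\cdot3P^2\le C\gamma_e$, by \eqref{eqn: holder}. For a station, the remaining part changes by at most $1+P^{-31}+3\bmu P^{-30}\le2\gamma_j$. Since $\Lambda$ is large, $\CG$ holds. \qed

\section{Proof of Theorem~\ref{thm: design}}\label{app: design}

\begin{lemma}\label{lm: socp}
Every feasible point of \eqref{eqn: SOCP} has $\Theta(\pi,s)\ge1/16$. Conversely, if $\pi$ has finite cost, $s_j\ge1$ for all $j$, and $\Theta(\pi,s)\ge1$, then $(\pi,\rho^2s)$ extends to a feasible point.
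\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm: design}, given Lemma~\ref{lm: socp}]
Any design $(\pi^\circ,s^\circ)$ competing in $\OPT(\eps)$ has $\eps a_j\le1\le s^\circ_j$. By Theorem~\ref{thm: lower} and the lemma, $(\pi^\circ,44\bmu\rho^2s^\circ)$ is feasible. Both terms of the overhead are nonnegative, so the value of \eqref{eqn: SOCP} is at most $44\bmu\rho^2\OPT(\eps)$.

An optimal solution has $\Theta\ge1/16$. Truncating at $1+\lambda$ preserves this, since a set containing a truncated station has $s(S)^2\ge\lambda$. After truncation, $\sum_j(a_j/\mu_j+s_j)\le3J/\eps$. So Corollary~\ref{cor: scale} applies with $K\le C\log^2(2J)\log^3(J/\eps)$, and it multiplies the overhead by at most $K+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: socp}]
Take a feasible point and a nonempty $S$, and abbreviate $a,s,w$ as in Appendix~\ref{app: lower}. By \eqref{eqn: bal} and \eqref{eqn: norms},
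\[
\Bigl|\sum_{j\in S}f^z_{ij}\Bigr|\le\frac{\lambda_i\min(\pi_i(S),1-\pi_i(S))}{\sqrt z}\le\frac{2\lambda_i\pi_i(S)(1-\pi_i(S))}{\sqrt z}.
\]
Summing \eqref{eqn: cons} over $j\in S$ and taking norms gives $\sqrt{a-w}\le s\sqrt z+2w/\sqrt z$. Choose the power of two with $z\le1+w/s<2z$. Then $a-w\le(1+2\sqrt2)^2s(s+w)$. Since $w\le s(s+w)$, we conclude that $a\le16s(s+w)$.

For the converse, fix $z$. Join each station $j$ to a new vertex $0$ by an edge of capacity $\rho s_j\sqrt z$, and give each link the capacity $w_{jk}/(\rho\sqrt z)$. Then
\[
\capa(\del S)^2\ge s(S)^2+2s(S)w(\del S)\ge a(S).
\]
Let $F^l$ be the flows of Lemma~\ref{lm: flows} for $\eta_l=a_l$, and define the vector-valued flow
\[
\mathbf F(e)=\Bigl(\sqrt{\lambda_{i'}}\sum_l\pi_{i'l}F^l(e)\Bigr)_{i'=1}^I .
\]
By Jensen's inequality, $|\mathbf F(e)|^2\le\sum_la_lF^l(e)^2\le\rho^2\capa(e)^2$. Set
\[
u^z_j=\mathbf F(j,0),\qquad f^z_{ij}=\sum_{k\ne j:\,w_{jk}>0}\frac{\lambda_i\pi_{ij}\pi_{ik}}{w_{jk}}\,\mathbf F(j,k).
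\]
Conservation of flow at $j$ gives \eqref{eqn: cons}, and the antisymmetry of $\mathbf F$ gives \eqref{eqn: bal}. Finally, $|\mathbf F(j,0)|\le\rho^2s_j\sqrt z$ and $|\mathbf F(j,k)|\le w_{jk}/\sqrt z$, which gives \eqref{eqn: norms} for the reserves $\rho^2s$.
\end{proof}

\end{document}
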